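# Rate-optimal distribution-free test for time-course gene set analysis under unknown inter-gene correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene sets often contain more genes than a study has samples. Their genes are correlated in unknown ways, and no parametric law reliably describes their RNA-seq measurements. We determine, up to constant factors, how many samples are needed to detect a time trend in this situation when the gene-specific trends are independent Gaussian random effects. The answer is an explicit function of the eigenvalues of the error covariance, valid for every spectrum, every number of genes and every level $\alpha\le 0.1$. It is attained by a single test that is given neither the covariance nor the effect size. The test has finite-sample level $\alpha$ whenever the errors are sign-symmetric, as differences between exchangeable visits are. For independent subjects, its power guarantee needs only finite variances in addition, and the error law may differ between subjects. No valid test does better by more than a constant factor over all orientations of the covariance, even against Gaussian errors with known eigenvalues. We also show that weighting the usual quadratic statistic by an estimated working covariance cannot in general reach this rate. In a one-factor model with $p$ genes where a bounded number of samples suffices, every such test whose weights and critical value are computed from the residuals needs at least of order $p^{1/4}$ samples.

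## 1 Introduction

Longitudinal RNA-seq studies follow thousands of genes in a modest number of subjects. Changes too small to be seen in one gene may be detected by pooling the genes of a pathway. Variance component tests do this by treating gene-specific effects as random and testing whether their variance is zero (Goeman et al., 2006; Wu et al., 2011).

Agniel and Hejblum (2017) developed such a test for time-course data, with the aim of avoiding distributional assumptions. Their limit theory is for a fixed number of genes, and for small samples they permute visits within subjects. They close by suggesting that power could be increased by estimating the inter-gene correlation from residuals. This raises two questions. How much can be gained from a correlation that must be learned from the same few samples? And can that gain be had without a model for the errors?

Existing results give partial answers. The statistic of Chen and Qin (2010) has noise proportional to the Frobenius norm of the covariance. The same norm governs detection of a signal in the least favorable direction (Blanchard and Fermanian, 2021), and a single strong latent factor can dominate it. Aoshima and Yata (2018) remove a fixed number of distinct spiked eigenvalues, under fourth-moment factorization conditions. A recent preprint (arXiv:2612.45183) studies asymptotic maximin power in spiked models with unknown spike directions.

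Another line of work regularizes Hotelling's statistic (Li et al., 2020), recently also for elliptical data (Feng et al., 2026). Closest to our question, Robinson and Latimer (2025) find the best covariance shrinker against Gaussian random effects. They assume a bounded spectrum, independent sub-Gaussian components and $p/n\to\phi\in(0,1)$. We know of no earlier result that identifies the optimal sample size for all spectra and attains it without restricting the error law beyond symmetry and finite variance.

This article makes three contributions, all for Gaussian random effects and sign-symmetric errors.

1. We construct a test with finite-sample level that, with $n$ observations, performs as though of order $n$ leading principal components of the noise had been removed. It needs no eigengap, no factor model and no moment beyond the second (Theorem 1).
2. We prove a matching lower bound for every spectrum under Gaussian errors (Theorem 2). Giving up the Gaussian model therefore costs at most a constant factor in sample size.
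3. We show that positive semi-definite weights computed from residuals can miss this sample size by a polynomial factor in the number of genes (Theorem 3).

Several ingredients come from earlier work. Learning a direction on one subsample and testing it on another goes back to Cox (1975); see also Kim and Ramdas (2024). Our oblique projection is related to two-sided sketches for low-rank approximation (Clarkson and Woodruff, 2009), and our auxiliary Gaussian vectors play the same role as in Halko et al. (2011). Lemma 1 follows the small-ball method of Koltchinskii and Mendelson (2015). Theorem 3 has an analogue in regression, where a negative ridge penalty can be optimal (Kobak et al., 2020; Tsigler and Bartlett, 2023).

Section 2 defines the test and Section 3 states its properties. Section 4 compares it with working-correlation methods, Section 5 applies it to longitudinal designs, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

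## 2 A distribution-free test for longitudinal gene set analysis

### 2.1 Problem setup

We observe $n$ within-subject contrasts for a set of $p$ genes,
$$Z_i=\beta+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n. \tag{1}$$
For example, $Z_i$ may be the change in normalized expression between two visits of subject $i$, divided by the elapsed time. Subject intercepts and baseline covariate effects cancel from such a contrast. We test
$$H_0:\beta=0\qquad\text{against}\qquad H_1:\beta\sim N(0,\tau^2I_p),\quad\tau>0,$$
with $\beta$ independent of the errors. Power is always averaged over $\beta$. A random-effect covariance that is invertible and known up to scale reduces to this case by a linear transformation.

**Assumption 1.** For all signs $s_i\in\{-1,1\}$, the vector $(s_1\varepsilon_1,\dots,s_n\varepsilon_n)$ has the same law as $(\varepsilon_1,\dots,\varepsilon_n)$.

This is the orthant symmetry of Efron (1969). It holds when subjects are independent and the errors at their visits are exchangeable, which is the assumption behind within-subject permutation. Some such restriction is necessary: a test that is valid for all mean-zero errors has power at most its level (Bahadur and Savage, 1956).

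The second assumption is used only for power.

**Assumption 2.** The errors have finite second moments, and the first $\lfloor n/3\rfloor$ of them are independent of the last $\lfloor n/3\rfloor$.

The errors need not be identically distributed, and genes may depend on one another arbitrarily. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of
$$\Sigma=\frac1n\sum_{i=1}^n\operatorname{Cov}(\varepsilon_i).$$
Throughout, $0<\alpha\le 0.1$ and $L=\log(1/\alpha)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $A^+$ for the pseudoinverse.

### 2.2 The test statistic

Fix a target type II error $\delta\in(0,1)$. Set $\gamma=\min(10^{-3},\delta/40)$ and $m=\lfloor n/6\rfloor$. Arrange the last $2m$ indices in $m$ pairs. In each pair, an independent fair coin sends one index to a group $\mathcal A$ and the other to a group $\mathcal B$. Define
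$$\bar Z_{\mathcal A}=\frac1m\sum_{i\in\mathcal A}Z_i,\qquad S=\frac1m\sum_{i\in\mathcal A}(Z_i-\bar Z_{\mathcal A})(Z_i-\bar Z_{\mathcal A})^\top,\qquad \rho(v)=(v^\top Sv)^{1/2}.$$

A vector $w$ of gene weights is constructed below without using the data in $\mathcal B$. Let $h=16\rho(w)$, and let $H(y)$ be $y/h$ clipped to $[-1,1]$, with $H=\operatorname{sign}$ if $h=0$. We reject $H_0$ when
$$|T|\ge\sqrt{2m\log(2/\alpha)},\qquad T=\sum_{i\in\mathcal B}H(w^\top Z_i). \tag{2}$$

#### 2.2.1 Large gene sets

Suppose that $p>\gamma m$. Put $r=\lfloor\gamma m/4\rfloor$; if $r=0$ the test does not reject. Draw independent $g_1,\dots,g_r\sim N(0,I_p)$, and let $G$ be the matrix with columns
$$Z_2-Z_1,\ \dots,\ Z_r-Z_1,\ g_1,\ \dots,\ g_r.$$
Set
$$M=I-G(G^\top SG)^+G^\top S,\qquad w=MZ_1. \tag{3}$$
For every $z$, the vector $Mz$ minimizes $\rho$ over $z+\operatorname{range}(G)$.

Every affine combination of $Z_1,\dots,Z_r$ contains $\beta$ with coefficient one. Formula (3) picks the combination, adjusted by the $g_j$, whose score varies least in $\mathcal A$. This one least squares fit can both cancel latent factors and discount noisy subjects.

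#### 2.2.2 Small gene sets

Suppose that $p\le\gamma m$, and let $\psi(x)=x^2/(1+x)$. If $S$ is invertible, with eigenvalues $\nu_j$, let $\kappa>0$ solve $\sum_j\psi(\kappa/\nu_j)=L$ and set
$$M=S^{-1}(S+\kappa I)^{-1},\qquad w=M\bar Z_{\mathcal A}. \tag{4}$$
If $S$ is singular, let $M$ be the orthogonal projection on its kernel, and again take $w=M\bar Z_{\mathcal A}$.

In every case $M$ depends on the data only through differences. It is therefore independent of $\beta$.

## 3 Properties of the test statistic

Let $b_k=(\sum_{j>k}\lambda_j^2)^{1/2}$. With $k$ ranging over the positive integers and $\psi(\infty)=\infty$, define
$$N_0=\min\Big\{k:\sum_{j=1}^p\psi\Big(\frac{k\tau^2}{\lambda_j}\Big)\ge L\Big\},\qquad N_1=\min\big\{k:\ k\tau^2p\ge\sqrt L\,b_k\big\},$$
$$N=N(\Sigma,\tau,\alpha)=\max(L,N_0,N_1). \tag{5}$$

The term $L$ is the cost of distribution-free validity. The term $N_0$ would be needed for Gaussian errors even if $\Sigma$ were known. The term $N_1$, which never exceeds $p$, is the cost of not knowing the eigenvectors. In its definition $k$ appears on both sides, because additional observations both strengthen the signal and remove further eigenvalues from the noise.

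### 3.1 Level and power

**Theorem 1.** *Under Assumption 1, the test (2) has level at most $\alpha$ for all $n$ and $p$. There is a constant $C_\delta$, depending only on $\delta$, such that under Assumptions 1 and 2 its power is at least $1-\delta$ whenever*
$$n\ge C_\delta\,N(\Sigma,\tau,\alpha).$$
*If $p\ge n$, the condition $n\ge C_\delta\max(L,N_1)$ suffices.*

When there are at least as many genes as contrasts, even finite variances are unnecessary.

**Corollary 1.** *Let $p\ge n$ and let the errors be independent and symmetric. Take any symmetric Borel sets $\mathcal K_i\subset\mathbb R^p$ for which*
$$\Sigma=\frac1n\sum_iE\big[\varepsilon_i\varepsilon_i^\top1\{\varepsilon_i\in \mathcal K_i\}\big]$$
*is finite, and compute $N_1$ from this matrix. There is a constant $C'_\delta$ such that the power is at least $1-2\delta$ whenever*
$$\frac1n\sum_iP(\varepsilon_i\notin \mathcal K_i)\le \frac1{C'_\delta}\qquad\text{and}\qquad n\ge C'_\delta\max(L,N_1).$$

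### 3.2 Optimality

The tests in the next result may be randomized and may depend on $\Sigma$ and $\tau$.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Fix any $\Sigma$ and $\tau$. Suppose that a test has power at least $1/2$ against i.i.d. $N(0,U\Sigma U^\top)$ errors, for every orthogonal matrix $U$.*

*(i) If it has level $\alpha$ for all i.i.d. symmetric errors, then $n\ge L$.*

*(ii) If $n\ge L$ and it has level $\alpha$ for i.i.d. $N(0,U\Sigma U^\top)$ errors for every $U$, then $n\ge cN(\Sigma,\tau,\alpha)$.*

In particular, any test that is valid under Assumption 1 needs $n\ge cN$ to reach this power. Together, the two theorems show that (5) is the optimal sample size at every spectrum, and that Gaussian errors are least favorable up to a constant factor.

## 4 Comparison to working-correlation methods

In model (1), a variance component score statistic with working covariance $\widehat\Sigma$ is proportional to $\bar Z^\top\widehat\Sigma^{-2}\bar Z$, where $\bar Z$ is the mean of all contrasts. Ridge-regularized Hotelling statistics, nonnegative shrinkers and orthogonal removal of sample principal components also give positive semi-definite forms in $\bar Z$. They share the following limitation.

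**Theorem 3.** *Let $n,p\ge2$ and $v\sim N(0,I_p)$. Given $v$, let the errors be i.i.d. $N(0,I+vv^\top)$. Consider a test that rejects when $\bar Z^\top A\bar Z>c_*$, where $A\succeq0$ and $c_*$ are arbitrary measurable functions of the residuals $Z_i-\bar Z$. Averaged over $v$, its power exceeds its null rejection probability by at most $C(n\tau)^{1/3}$, with $C$ universal.*

Take $\tau^2=p^{-1/2}$. A level-$\alpha$ test of this form needs $n\ge cp^{1/4}$ to reach power $1/2$. On the other hand, $p-1$ eigenvalues of $I+vv^\top$ equal one. This gives $N_1\le\lceil\sqrt L\rceil$, and $N_0\le\lceil4L\rceil$ because $\psi(x)\ge\min(x,x^2)/2$. Hence $N\le5L$, and the test (2) succeeds with a sample size that does not grow with $p$. The matrix in (3) escapes Theorem 3 because it is an oblique projection, whose quadratic form can be negative.

Large gains do not require an eigengap. Let $\lambda_j=j^{-a}$ with $a>1/2$, and write $\Delta=E|\beta|^2=\tau^2p$. For fixed $a$ and $\alpha$ and for $p^{-a-1/2}\le\Delta\le1$, formula (5) gives
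$$N\asymp\Delta^{-2/(2a+1)}.$$
The Frobenius-norm criterion $n\Delta\gtrsim\|\Sigma\|_F$ would ask for $n\gtrsim\Delta^{-1}$.

## 5 Application to longitudinal designs

Suppose that $n_0\ge2$ independent subjects are each seen at $q\ge2$ equally spaced times $x_1,\dots,x_q$, running from $-1/2$ to $1/2$, and that
$$y_{it}=a_i+x_t\beta+e_{it}\in\mathbb R^p.$$
The intercepts $a_i$ are arbitrary. For each subject, $(e_{i1},\dots,e_{iq})$ is exchangeable with finite second moments. Let $\Sigma_w$ be the average over subjects of $\frac12\operatorname{Cov}(e_{i1}-e_{i2})$. Within each subject, pair visit $t$ with visit $t+\lceil q/2\rceil$ for $t\le\lfloor q/2\rfloor$. Apply (2) to the resulting difference quotients, listed subject by subject.

**Corollary 2.** *This test has level at most $\alpha$. It has power at least $1-\delta$ if $n_0q\ge C''_\delta N(\Sigma_w,\tau,\alpha)$, where $C''_\delta$ depends only on $\delta$. Conversely, suppose that $n_0q\ge L$ and that some test based on all the $y_{it}$ has level $\alpha$ and power at least $1/2$ for i.i.d. $N(0,U\Sigma_wU^\top)$ errors, for every orthogonal $U$. Then $n_0q\ge cN(\Sigma_w,\tau,\alpha)$.*

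Under exchangeability, then, the requirement concerns the total number of sequenced samples, however they are divided between subjects and visits.

## 6 Discussion

Inter-gene correlation can be exploited with far fewer samples than are needed to estimate it. For random gene effects, the full gain available under a Gaussian model is also available, up to a constant factor, under symmetry and finite variance alone.

The results have four limitations.

- The constants are large and have not been optimized. The test is randomized and leaves part of the data unused. It shows what is attainable, and we make no claim about its performance on datasets of present size.
- Power is averaged over Gaussian effects. A fixed effect aligned with a leading noise factor may be harder to detect.
- Theorem 2 treats the eigenvectors as unknown. Prior knowledge that $\Sigma$ is diagonal or sparse may allow a smaller sample size.
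- Exchangeability can fail under serial correlation, or when sequencing depth changes systematically with time. Assumption 1 must then be justified directly for the chosen contrasts.

## Supplementary Material

We repeatedly use the inequality of Carbery and Wright (2001). If $f$ is a polynomial of degree at most two in a Gaussian vector and $Ef^2>0$, then
$$P\{|f|\le\eta(Ef^2)^{1/2}\}\le C\sqrt\eta\qquad(\eta>0), \tag{S1}$$
with $C$ universal.

### S.1 Proof of Theorem 1

By Assumption 1 we may write $\varepsilon_i=s_ie_i$, where $e=(e_i)$ has the law of $(\varepsilon_i)$ and the $s_i$ are fair signs, independent of each other and of everything else.

#### S.1.1 Level

Under $H_0$, condition on $e$, the coins, the $g_j$ and the signs outside $\mathcal B$. Then $w$ and $H$ are fixed. Since $H$ is odd, $T=\sum_{\mathcal B}s_iH(w^\top e_i)$. As $|H|\le1$, Hoeffding's inequality bounds the rejection probability by $\alpha$.

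#### S.1.2 Reduction to a signal-to-noise bound

Let $R=n/\max(L,N_1)$ for large gene sets and $R=n/\max(L,N_0)$ for small ones. It suffices to prove that the power is at least $1-\delta$ once $R$ exceeds a constant depending on $\delta$. This also gives the last assertion of the theorem, since $p\ge n$ implies $p>\gamma m$.

In Section S.1, the constants $C,c>0$ depend only on $\delta$. We call an event *likely* if it fails with probability at most $\delta/20$. Fewer than twenty such events are used. We may assume that $m\ge n/12$.

The first lemma transfers a small empirical variance from $\mathcal A$ to $\mathcal B$ without any moment condition.

**Lemma 1.** *Fix $e$ and a subspace $\mathcal V$ of dimension at most $m/1000$. With probability at least $1-3e^{-m/20}$ over the coins and the signs in $\mathcal A$, every $v\in\mathcal V$ satisfies*
$$\#\{i\in\mathcal B:|v^\top e_i|\le8\rho(v)\}\ge m/2.$$

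*Proof.* Assume $\mathcal V\ne\{0\}$ and let $d=\dim\mathcal V+1\le m/500$. Consider the $6m$ linear functions $v^\top e_i$ and $v^\top e_i\pm t$ of $(v,t)\in\mathcal V\times\mathbb R$, for $i\in\mathcal A\cup\mathcal B$. The bound on the number of faces of a hyperplane arrangement shows that they have at most
$$\sum_{j\le d}2^j\binom{6m}j\le(12em/d)^d\le e^{m/25}$$
sign patterns. Apply Hoeffding's inequality to each pattern, once for the signs and once for the coins. Except with probability
$$e^{m/25}\big(2e^{-49m/128}+e^{-49m/512}\big)\le3e^{-m/20},$$
we have for all $(v,t)$
$$\Big|\sum_{\mathcal A}\operatorname{sign}(v^\top\varepsilon_i)\Big|<\frac{7m}8,\qquad \sum_{\mathcal A}1\{|v^\top e_i|\le t\}-\sum_{\mathcal B}1\{|v^\top e_i|\le t\}<\frac{7m}{16}.$$

By Chebyshev's inequality, at least $15m/16$ of the values $v^\top\varepsilon_i$, $i\in\mathcal A$, lie within $4\rho(v)$ of their average. If that average exceeded $4\rho(v)$ in absolute value, these values would share a strict sign, contradicting the first bound. They are therefore at most $8\rho(v)$ in absolute value. The second bound, with $t=8\rho(v)$, finishes the proof. ∎

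For small sets we use Lemma 1 with $\mathcal V=\mathbb R^p$. For large sets we use $\mathcal V=\operatorname{span}(Z_1,\dots,Z_r,g_1,\dots,g_r)$, which does not involve the coins or the signs in $\mathcal A\cup\mathcal B$. In both cases $w\in\mathcal V$. Hence it is likely that $u_i=|w^\top e_i|$ is at most $h/2$ for at least half of the indices in $\mathcal B$.

Put $\mu=w^\top\beta$ and condition on everything except the signs in $\mathcal B$. The $i$th term of $T$ has mean
$$\tfrac12\{H(u_i+\mu)-H(u_i-\mu)\}.$$
This is zero or has the sign of $\mu$. If $\mu\neq0$ and $u_i\le h/2$, its absolute value is at least $\min(|\mu|/h,1/2)$, also when $h=0$. Thus the conditional mean of $T$ is at least $\frac m2\min(|\mu|/h,1/2)$ in absolute value, while its conditional variance is at most $m$.

Since $m\ge RL/12$, Chebyshev's inequality proves the theorem for large $R$, provided that on an intersection of likely events
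$$\mu\ne0\qquad\text{and}\qquad\frac{L\rho(w)^2}{n\mu^2}\le\frac CR. \tag{S2}$$

In both constructions $w=M\beta+M\xi$, where $\xi$ is $\varepsilon_1$ or the average error $\bar\varepsilon$ in $\mathcal A$. The pair $(M,\xi)$ is independent of $\beta$. Given this pair, $\mu$ is a quadratic polynomial in $\beta$ with mean $\tau^2\operatorname{tr}M$, which is positive in each case below. By (S1), it is likely that
$$|\mu|\ge c\tau^2\operatorname{tr}M. \tag{S3}$$
No bound on the norm of $M$ is needed here. It remains to bound $\rho(w)\le\rho(M\beta)+\rho(M\xi)$.

#### S.1.3 Large gene sets

We have $\operatorname{tr}M=p-\operatorname{rank}(G^\top SG)\ge p-2r\ge p/2$. Let $k=N_1$ and $b=b_k$. Since $r\ge cn$ and $k\le n/R$, the ratio $k/r$ is as small as we wish.

Let $\Pi$ be the orthogonal projection on the last $p-k$ eigenvectors of $\Sigma$, and put $S_*=m^{-1}\sum_{\mathcal A\cup\mathcal B}e_ie_i^\top$. Then $S\preceq S_*$ and $ES_*\preceq12\Sigma$.

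*The signal term.* Let $G_1\in\mathbb R^{k\times r}$ and $\beta_1\in\mathbb R^k$ contain the coordinates of $(g_1,\dots,g_r)$ and of $\beta$ along the first $k$ eigenvectors. Put $a=-G_1^+\beta_1$. The formula for the mean of an inverse Wishart matrix gives
$$E|a|^2=\frac{\tau^2k}{r-k-1}\le\tau^2.$$
Given $(G_1,\beta_1)$, the vector $\beta+\sum_ja_jg_j$ has law $N(0,(\tau^2+|a|^2)\Pi)$ and is independent of $S$. It belongs to $\beta+\operatorname{range}(G)$. By the minimizing property of $M$,
$$E\rho(M\beta)^2\le24\tau^2\operatorname{tr}(\Pi\Sigma)\le24\tau^2\sqrt p\,b. \tag{S4}$$

*The error term.* Let $F$ have columns $e_1,\dots,e_r$, and let $s=(s_1,\dots,s_r)^\top$. Let $P$ be the orthogonal projection of $\mathbb R^r$ on the kernel of $(I-\Pi)F$. It does not depend on $s$ and has rank at least $r-k$. Hence $E(r-|Ps|^2)\le k$, and it is likely that $|Ps|^2\ge r/2$. On this event define
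$$x=\frac{FPs}{|Ps|^2}=\sum_{i\le r}\frac{s_i(Ps)_i}{|Ps|^2}\,\varepsilon_i.$$
The coefficients sum to $s^\top Ps/|Ps|^2=1$. So $x\in\varepsilon_1+\operatorname{range}(G)$, and $\rho(M\varepsilon_1)\le\rho(x)$.

Now $FP=\Pi FP$. Averaging first over $s$, and then using the independence of $F$ and $S_*$ from Assumption 2, we get
$$E\rho(FPs)^2\le E\|S_*^{1/2}\Pi FP\|_F^2\le E\operatorname{tr}(\Pi S_*\Pi FF^\top)\le12n\operatorname{tr}\{(\Pi\Sigma\Pi)^2\}=12nb^2. \tag{S5}$$

By (S4), (S5) and Markov's inequality, on likely events
$$\rho(w)^2\le C\big(\tau^2\sqrt p\,b+b^2/n\big).$$
The definition of $N_1$ gives $y:=\sqrt L\,b/(n\tau^2p)\le1/R$. Also $L\le n/R\le p$ for large $R$. With (S3),
$$\frac{L\rho(w)^2}{n\mu^2}\le C\big(y\sqrt{L/p}+y^2\big)\le\frac CR,$$
which is (S2).

#### S.1.4 Small gene sets

If $S$ is singular, then $\rho(w)=0$ and $\operatorname{tr}M\ge1$, so (S3) gives (S2). The remaining bounds are needed only when $S$ is invertible. In that case
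$$\operatorname{tr}M=L/\kappa^2,\qquad E_\beta\,\rho(M\beta)^2=\tau^2\operatorname{tr}\{S^{-1}(S+\kappa I)^{-2}\}\le\tau^2L/\kappa^3. \tag{S6}$$

*The error term.* The matrix $S_0=m^{-1}\sum_{\mathcal A}e_ie_i^\top=S+\bar\varepsilon\bar\varepsilon^\top$ does not depend on the signs. Condition on $e$ and the coins, with $S_0$ invertible. Then $E\bar\varepsilon\bar\varepsilon^\top=S_0/m$, so $E\bar\varepsilon^\top S_0^{-1}\bar\varepsilon=p/m\le\gamma$. It is therefore likely that $\bar\varepsilon^\top S_0^{-1}\bar\varepsilon\le1/2$, which implies $S_0/2\preceq S\preceq S_0$.

Define $\kappa_0$ from $S_0$ as $\kappa$ was defined from $S$. Comparing ordered eigenvalues gives $\kappa_0/2\le\kappa\le\kappa_0$. By the Sherman–Morrison formula, $(S+\kappa I)^{-1}\bar\varepsilon$ equals $(S_0+\kappa I)^{-1}\bar\varepsilon$ times a scalar in $[1,2]$. Hence
$$\rho(M\bar\varepsilon)^2\le8\,\bar\varepsilon^\top S_0^{-1}(S_0+\kappa I)^{-2}\bar\varepsilon\le32\,\bar\varepsilon^\top S_0^{-1}(S_0+\kappa_0I)^{-2}\bar\varepsilon.$$
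The last expression has conditional mean $32m^{-1}\operatorname{tr}(S_0+\kappa_0I)^{-2}\le32L/(m\kappa_0^2)$. Combining Markov's inequality with (S3) and (S6), we obtain on likely events
$$\frac{L\rho(w)^2}{n\mu^2}\le C\Big\{\frac{\kappa_0}{n\tau^2}+\Big(\frac{\kappa_0}{n\tau^2}\Big)^2\Big\}. \tag{S7}$$

*The size of $\kappa_0$.* We may assume that $\Sigma$ is invertible, since otherwise $S$ is almost surely singular. Let $v_j$ be the eigenvectors of $\Sigma$. Put $t=N_0\tau^2$ and $\pi_j=\psi(t/\lambda_j)$, so that $\sum_j\pi_j\ge L$.

Let $C_1=480/\delta$, and call $j$ good if $v_j^\top S_0v_j\le C_1\lambda_j$. Each $j$ fails to be good with probability at most $12/C_1$. By Markov's inequality, it is likely that the good indices carry at least half of $\sum_j\pi_j$.

For $z>0$, the function $\nu\mapsto\psi(z/\nu)=z^2/\{\nu(\nu+z)\}$ is convex and decreasing. Also $\psi(2x)\ge2\psi(x)$. Jensen's inequality therefore gives
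$$\operatorname{tr}\psi(2C_1tS_0^{-1})\ge\sum_j\psi\Big(\frac{2C_1t}{v_j^\top S_0v_j}\Big)\ge2\sum_{j\text{ good}}\pi_j\ge L.$$
Thus $\kappa_0\le2C_1t\le2C_1n\tau^2/R$, and (S7) gives (S2). ∎

### S.2 Proof of Theorem 2

Constants in this section are universal.

#### S.2.1 The terms $L$ and $N_0$

For fixed $\beta$, the mixture $\frac12N(\beta,\Sigma)+\frac12N(-\beta,\Sigma)$ is symmetric. Its $n$-fold product dominates $2^{-n}N(\beta,\Sigma)^{\otimes n}$. Under the hypothesis of (i), this gives $1/2\le2^n\alpha$. Since $L\ge\log10$, it follows that $n\ge L/\log2-1\ge L$.

We turn to (ii). If a test rejects with probability at most $\alpha$ under $P_0$ and at least $0.4$ under $P'$, data processing gives
$$\mathrm{KL}(P'\,\|\,P_0)\ge0.4L-\log2\ge L/11. \tag{S8}$$

Put $t=n\tau^2$. An orthogonal transformation of the observations produces $X=\sqrt n\,\bar Z$ and an independent matrix $Y$ with $n-1$ independent $N(0,\Sigma)$ rows. Here $X\sim N(0,\Sigma)$ under $H_0$ and $X\sim N(0,\Sigma+tI)$ under $H_1$.

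If $\Sigma$ is singular, then $N_0=1$. Otherwise the divergence between the two hypotheses is
$$\tfrac12\sum_j\{t/\lambda_j-\log(1+t/\lambda_j)\}\le\tfrac12\sum_j\psi(t/\lambda_j).$$
By (S8) and $\psi(6x)\ge6\psi(x)$, we get $N_0\le6n$.

#### S.2.2 An approximate independence lemma

The following lemma uses Stein's method with Gaussian integration by parts, as in Nourdin and Peccati (2012).

**Lemma 2.** *Let $\zeta\sim N(0,\Gamma)$ with $\Gamma\ne0$, and let $W$ be a fixed matrix of rank at most $n$. The total variation distance between the law of $(W\zeta,|\zeta|^2)$ and the product law*
$$\operatorname{Law}(W\zeta)\otimes N(\operatorname{tr}\Gamma,2\|\Gamma\|_F^2)$$
*is at most $C\sqrt n\,\|\Gamma\|/\|\Gamma\|_F$.*

*Proof.* Scale so that $2\|\Gamma\|_F^2=1$. Write $\zeta=\Gamma^{1/2}g$ with $g$ standard normal, and put $f=g^\top\Gamma g-\operatorname{tr}\Gamma$. Then $W\zeta$ is a function of $Pg$, for an orthogonal projection $P$ of rank at most $n$.

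Let $\varphi(y,x)$ be continuous with values in $[0,1]$, and let $g_0\sim N(0,1)$. Stein's equation
$$\partial_xu-xu=\varphi(y,x)-E\varphi(y,g_0)$$
has a solution with $|u|\le\sqrt{\pi/2}$ and $|\partial_xu|\le2$ (Nourdin and Peccati, 2012, Theorem 3.3.1). Integration by parts in $(I-P)g$, with $Pg$ held fixed, gives
$$E\big[\{g^\top(I-P)\Gamma g-\operatorname{tr}((I-P)\Gamma)\}\,u(Pg,f)\big]=E\big[2|(I-P)\Gamma g|^2\,\partial_xu(Pg,f)\big].$$

The expression in braces differs from $f$ by a centered variable of variance at most $2\|P\Gamma\|_F^2\le2n\|\Gamma\|^2$. The variable $2|(I-P)\Gamma g|^2$ has mean within $2n\|\Gamma\|^2$ of one and variance at most $4\|\Gamma\|^2$. Therefore
$$|E(\partial_xu-fu)|\le C(\sqrt n\|\Gamma\|+n\|\Gamma\|^2).$$
Take the supremum over $\varphi$. The second term can be absorbed into the first because total variation is at most one. ∎

#### S.2.3 The term $N_1$

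Let $K$ be a large integer, to be fixed at the end; no constant below depends on it. Put $k=Kn$ and suppose that $N_1>k$. Then $b_k>0$, and
$$L\le n\le k<p,\qquad tp<\sqrt L\,b_k/K.$$
We construct a second alternative that the test cannot distinguish from $H_1$ and that is too close to $H_0$ for (S8) to hold.

*Step 1: reduction.* Average the test over all orthogonal transformations of $\mathbb R^p$. This preserves the assumed bounds on level and power. We may thus take $\Sigma=\Lambda=\operatorname{diag}(\lambda_j)$ and assume that the test depends only on $(YY^\top,YX,|X|^2)$.

Let $D=\operatorname{diag}(d_j)$, where $d_j=\min(\lambda_j,\lambda_k)/2$. Put $B=\|D\|_F$ and $\theta=B/\sqrt p$. Then $B\ge b_k/2$ and
$$\theta\le\|D\|\le\frac B{\sqrt k},\qquad\frac{tp}B\le\frac{2\sqrt L}K. \tag{S9}$$

Write $X=a+\zeta$ with independent terms and $a\sim N(0,\Lambda-D)$. Then $\zeta$ is centered Gaussian, with covariance $D$ under $H_0$ and $\Gamma_1=D+tI$ under $H_1$. Let $W$ be the $n\times p$ matrix obtained by appending the row $a^\top$ to $Y$. Its law is the same under both hypotheses, and the test is a function of
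$$(W,\ W\zeta,\ |\zeta|^2).$$

*Step 2: a bound on $W$.* We claim that for large $K$, with probability at least $0.98$,
$$WDW^\top\succeq\frac{B^2}4I\qquad\text{and}\qquad WW^\top\preceq\frac C\theta WDW^\top. \tag{S10}$$

The columns $W_j$ are independent. For $\lambda_j>0$, the Gaussian vector $\omega_j=W_j/\sqrt{\lambda_j}$ has covariance between $I/2$ and $I$. We have $WDW^\top\succeq\sum_jd_j^2\omega_j\omega_j^\top$, and the mean of the latter matrix is at least $B^2I/2$.

Since $d_j^2\le B^2/k$, Bernstein's inequality shows that the quadratic form of this matrix at a fixed unit vector is within $B^2/8$ of its mean, except with probability $2e^{-ck}$. A $1/4$-net of the sphere with at most $9^n$ points then bounds the deviation in operator norm by $B^2/4$, except with probability $2\cdot9^ne^{-cKn}\le0.01$. This proves the first inequality.

For the second, the columns with $d_j\ge\theta$ contribute at most $\theta^{-1}WDW^\top$ to $WW^\top$. If $d_j<\theta$, then $d_j<\lambda_k/2$ by (S9), so $\lambda_j=2d_j<2\theta$. These remaining columns form a matrix of independent centered Gaussian entries with variances at most $2\theta$. Its expected norm is at most $\sqrt{2\theta}(\sqrt n+\sqrt p)$. With probability at least $0.99$, its squared norm is thus at most $C\theta p=CB^2/\theta$. Together with the first inequality, this proves (S10).

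*Step 3: the second alternative.* Fix $W$ satisfying (S10). Put $F=WD^{1/2}$, which has full row rank, and let $P=F^+F$ be the projection on its row space. Define
$$E_1=tF^+WW^\top(F^+)^\top,\qquad E_2=(I-P)D(I-P).$$
By (S10), $0\preceq E_1\preceq(Ct/\theta)P$. For large $K$, (S9) gives
$$\operatorname{tr}(DE_1)\le Ctn\sqrt{p/k}\le Ctp/K\le tp,$$
$$\operatorname{tr}(DE_2)=\|E_2\|_F^2\ge B^2-2n\|D\|^2\ge B^2/2.$$
Now set
$$E_*=E_1+\frac{tp-\operatorname{tr}(DE_1)}{\|E_2\|_F^2}\,E_2\succeq0,\qquad\Gamma_2=D^{1/2}(I+E_*)D^{1/2}.$$
Since $FE_1F^\top=tWW^\top$ and $FE_2=0$,
$$W\Gamma_2W^\top=W\Gamma_1W^\top,\qquad\operatorname{tr}\Gamma_2=\operatorname{tr}\Gamma_1. \tag{S11}$$
Using (S9) and $L\le n\le k<p$, we also have, for large $K$,
$$\|E_*\|_F^2\le\frac{Cnt^2}{\theta^2}+\frac{2t^2p^2}{B^2}\le\frac{CL}{K^2},\qquad\|E_*\|\le\frac{Ct}\theta+\frac{2tp}{B\sqrt k}\le1. \tag{S12}$$

Let $P'$ be the law under which $W$ keeps its distribution and, given $W$, the vector $\zeta$ is $N(0,\Gamma_2)$ if (S10) holds and $N(0,D)$ otherwise. For $E_*\succeq0$, the divergence of $N(0,I+E_*)$ from $N(0,I)$ is at most $\|E_*\|_F^2/4$. Hence
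$$\mathrm{KL}(P'\,\|\,P_0)\le CL/K^2. \tag{S13}$$

*Step 4: comparison with $H_1$.* By (S9) and (S12), both $\Gamma_1$ and $\Gamma_2$ have operator norm at most $2B/\sqrt k$. Moreover,
$$\|\Gamma_1-D\|_F=t\sqrt p\le CB/K,\qquad\|\Gamma_2-D\|_F\le\|D\|\,\|E_*\|_F\le CB/K.$$
Lemma 2 therefore applies to each of them with error at most $C/\sqrt K$. By (S11), the two approximating product laws differ only in the variance of their last coordinate, and the ratio of these variances is $1+O(1/K)$. The two conditional laws of $(W\zeta,|\zeta|^2)$ are thus within $C/\sqrt K$ in total variation.

Under $P'$, the test rejects with probability at least $1/2-0.02-C/\sqrt K$. For a sufficiently large universal $K$, this is at least $0.4$ and (S13) contradicts (S8). Hence $N_1\le Kn$. With $L\le n$ and $N_0\le6n$, this proves (ii). ∎

### S.3 Proof of Theorem 3

Use $X$, $Y$ and $t=n\tau^2$ as in Section S.2.1. The matrix $A$ and the critical value $c_*$ are functions of $Y$. We may assume $A\ne0$, since otherwise the decision does not involve $X$.

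Under $H_1$, write $X=X_0+\vartheta$, where $X_0\sim N(0,\Sigma)$ and $\vartheta\sim N(0,tI)$ are independent and $\Sigma=I+vv^\top$. Put $Q_0=X_0^\top AX_0$ and $Q_1=X^\top AX$.

Condition on $(Y,v)$. The standard deviation $\sigma$ of $Q_0$ satisfies
$$\sigma\ge\|A^{1/2}\Sigma A^{1/2}\|\ge v^\top Av.$$
Put $x=t\operatorname{tr}A/\sigma$. Since $\operatorname{tr}(A\Sigma A)\le\sigma\operatorname{tr}A$,
$$E|Q_1-Q_0|\le t\operatorname{tr}A+2\{t\operatorname{tr}(A\Sigma A)\}^{1/2}\le\sigma(x+2\sqrt x).$$
Apply (S1) to $Q_0-nc_*$ and Markov's inequality to $|Q_1-Q_0|$. For every $\eta>0$,
$$P(Q_1>nc_*)-P(Q_0>nc_*)\le C\sqrt\eta+(x+2\sqrt x)/\eta.$$
For $x\le1$, the choice $\eta=x^{1/3}$ bounds this by $Cx^{1/6}$. The same bound is trivial for $x>1$.

It remains to average $x^{1/6}$. Represent the rows of $Y$ as $f_iv+\xi_i$, with independent standard normal scalars $f_i$ and vectors $\xi_i$. Put $V=1+\sum_{i<n}f_i^2$. Given $Y$ and the $f_i$, the vector $v$ is Gaussian with covariance $I/V$. As $A\succeq0$, the conditional mean of $v^\top Av$ is at least $\operatorname{tr}A/V$. By (S1),
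$$P\{v^\top Av\le\eta\operatorname{tr}A/V\mid Y,(f_i)\}\le C\sqrt\eta.$$
Integrating this bound and using $EV=n$ gives
$$Ex^{1/6}\le Ct^{1/6}EV^{1/6}\le C(tn)^{1/6}=C(n\tau)^{1/3}.\qquad∎$$

### S.4 Proofs of the corollaries

*Corollary 1.* Call $i$ exceptional if $\varepsilon_i\notin\mathcal K_i$ or if $P(\varepsilon_i\in\mathcal K_i)<1/2$. The number $\ell$ of exceptional indices has mean at most $3n/C'_\delta$. So $\ell\le3n/(\delta C'_\delta)$ with probability at least $1-\delta$.

Condition on the exceptional indices and on their errors up to sign. The errors remain independent and symmetric, and they now have finite variances. Their average covariance $\Sigma'$ is at most $2\Sigma$ plus a positive semi-definite matrix of rank at most $\ell$. Weyl's inequality gives $b_{k+\ell}(\Sigma')\le2b_k(\Sigma)$, and therefore $N_1(\Sigma')\le2N_1(\Sigma)+\ell$. For large $C'_\delta$, the last assertion of Theorem 1 applies conditionally. ∎

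*Corollary 2.* There are $n=n_0\lfloor q/2\rfloor\ge n_0q/3$ contrasts. Swapping the errors at the two visits of a pair changes the sign of one contrast error and leaves the others unchanged, so Assumption 1 holds. Since $n_0\ge2$, no subject contributes to both the first and the last third of the list, so Assumption 2 holds.

The common time gap lies in $[1/2,1]$, which gives $\Sigma\preceq8\Sigma_w$. Directly from (5), $N(\Sigma,\tau,\alpha)\le8N(\Sigma_w,\tau,\alpha)$. Theorem 1 now gives the level and the power.

For the converse, take all $a_i=0$. An orthogonal transformation of the $n_0q$ Gaussian observations sends the vector of visit times to a constant vector, with entries $\bar x=(q^{-1}\sum_tx_t^2)^{1/2}\le1$. This yields model (1) with $n_0q$ observations, covariance $U\Sigma_wU^\top$ and effect size $\bar x\tau$. Since $N$ is nonincreasing in $\tau$, Theorem 2(ii) gives the claim. ∎

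## References

Agniel, D. and Hejblum, B. P. (2017). Variance component score test for time-course gene set analysis of longitudinal RNA-seq data. *Biostatistics* 18. arXiv:1605.02351.

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statistica Sinica* 28. arXiv:1602.02491.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38.

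Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model. *Proceedings of STOC*.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62.

Efron, B. (1969). Student's $t$-test under symmetry conditions. *Journal of the American Statistical Association* 64.

Feng, L., Zhou, L. and Wang, X. (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.

Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *Journal of the Royal Statistical Society B* 68.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research* 21.

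Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Annals of Statistics* 48.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Tsigler, A. and Bartlett, P. L. (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research* 24.

*When does covariance adjustment cost power in high-dimensional two-sample mean tests?* Preprint, arXiv:2612.45183.

Wu, M. C., Lee, S., Cai, T., Li, Y., Boehnke, M. and Lin, X. (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. *American Journal of Human Genetics* 89.
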